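\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newenvironment{proof}{{\sl Proof\/}:\ \ }{\hfill$\Box$\vspace{\baselineskip}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\w}{\mathbf w}
\newcommand{\e}{\mathbf e}
\newcommand{\E}{\mathbb E}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}
\title{On the Exact Quantization Threshold of Randomized Distributed Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how coarse the quantizer can be in distributed coordinate descent. Machines broadcast partial derivatives of an $L$-smooth and $m$-strongly convex function of $d$ variables, rounded to multiples of $\Delta$, and must find the minimizer to squared error $\epsilon$ with probability $1-\rho$. El Gamal and Lai showed that a resolution of order $\epsilon\rho m/d$ suffices, with an iteration count quadratic in $L/m$. We prove that, for every $\rho<1/2$, the task is solvable if and only if $\Delta<4\sqrt{\epsilon/d}\,mL/(L-m)$. This threshold is more than twice the limit of any analysis that treats rounding as bounded noise. Our algorithm works up to the threshold. At any fixed fraction of it, the iteration count is that of accelerated coordinate descent plus a term that does not depend on $\epsilon$. We further find the threshold, up to absolute constants, for smoother objectives. For linear regression, every resolution allows every accuracy.
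\end{abstract}

\section{Introduction}\label{sec:intro}
Coordinate descent is a natural method for learning problems whose features are stored on different machines. Each machine evaluates its own partial derivative and shares it with the others. A digital link carries only a rounded version of this number, so the resolution of the link limits the accuracy of the solution.

This effect was studied by El Gamal and Lai \cite{source} for a fixed uniform quantizer of resolution $\Delta$. For an $L$-smooth and $m$-strongly convex function on $\mathbb R^d$ with condition number $g=L/m$, their theorem guarantees squared error $\epsilon$ with probability $1-\rho$ when
\begin{equation}\label{eq:old}
\Delta\le\frac{\epsilon\rho L^2}{2m(g^2d-1)}.
\end{equation}
For small $\epsilon$ and initial distance $R$, their iteration count is of order $dg^2\log(R^2/(\epsilon\rho))$.

Better guarantees can be drawn from work on acceleration and on inexact derivatives. With exact derivatives, accelerated coordinate methods have complexity proportional to $d\sqrt g$ \cite{nesterov12,approx,apcg}. Inexact coordinate steps were analyzed without acceleration in \cite{tappenden}. In \cite{dvurechensky}, an accelerated version was given, with an error term that grows with the number of iterations. For full gradients with errors of norm $\delta$, the limiting error obtained in \cite{vasin21} is inflated by the condition number. It is now known that acceleration is compatible with a limiting objective error $O(\delta^2/m)$; see \cite{gaucher,vasin26} and their references, and \cite{gurbuzbalaban} for a related analysis of momentum methods. A different line of work obtains exact convergence by shrinking the quantizer over time \cite{pu,lin}, which the model of \cite{source} does not allow.

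The results on inexact derivatives use only the size of the error. By a classical obstruction \cite{polyak}, recalled in Section~\ref{sec:formulation}, no such argument can work beyond
\[
\Delta_0=2m\sqrt{\epsilon/d}.
\]
A rounding error, however, is not arbitrary. The output of the quantizer changes exactly when the derivative crosses a known level. This raises two questions. What is the largest resolution that the machines can really tolerate, and how fast can they converge?

We answer the first question exactly. For every $\rho<1/2$, convergence is possible if and only if
\begin{equation}\label{eq:star}
\Delta<\Delta^*=\frac{4mL}{L-m}\sqrt{\frac\epsilon d}=\frac{2g}{g-1}\,\Delta_0 .
\end{equation}
The threshold does not depend on $\rho$, and it exceeds the right side of \eqref{eq:old} by a factor of at least $8\rho^{-1}\sqrt{d/\epsilon}$. Our algorithm uses the same messages as that of \cite{source}. It locates the two points at which all partial derivatives equal $\Delta/2$ and $-\Delta/2$, respectively, and returns their midpoint. When $g\ge2$ and $\Delta$ is a fixed fraction of $\Delta^*$, it needs $O(d\sqrt g\log(gR^2/\epsilon)+dg\log(1/\rho))$ iterations. When $\Delta$ is a fixed fraction of $\Delta_0$, we reduce this to $O(d\sqrt g\log(gR^2/(\epsilon\rho)))$. The latter bound comes from an accelerated coordinate method whose limiting mean squared error under bounded noise is optimal, constant included.

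Section~\ref{sec:formulation} states the model, and Section~\ref{sec:algorithm} describes the algorithm. The threshold and the iteration bounds are proved in Section~\ref{sec:convergence}. Section~\ref{sec:smooth} treats linear regression and other smoother objectives, and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}\label{sec:formulation}
Fix $0<m<L$, an accuracy $\epsilon>0$, a confidence level $\rho\in(0,1/2)$, a starting point $\x_0\in\mathbb R^d$ and a radius $R>\sqrt\epsilon$. Let $\mathcal F$ be the class of differentiable functions $f$ such that
\[
\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|,\qquad
\langle\nabla f(\x)-\nabla f(\y),\x-\y\rangle\ge m\|\x-\y\|^2
\]
for all $\x,\y\in\mathbb R^d$, and whose minimizer $\x^*$ satisfies $\|\x_0-\x^*\|\le R$. We write $\e_i$ for the $i$th unit vector and $\mathbf 1$ for the all-ones vector.

Our iteration counts are stated in terms of $\kappa=\ell/m$, where $\ell\in[m,L]$ is any known Lipschitz constant of the maps $t\mapsto\partial_if(\x+t\e_i)$. One can always take $\ell=L$ and $\kappa=g$, so this is not an extra assumption.

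The quantizer is that of \cite{source}:
\[
Q(u)=j\Delta\quad\text{if}\quad(j-\tfrac12)\Delta\le u<(j+\tfrac12)\Delta,\quad j\in\mathbb Z.
\]
In one \emph{iteration}, an algorithm selects a machine $i$ and a point $\y$ on the basis of the earlier messages and shared randomness. Machine $i$ then broadcasts $Q(\partial_if(\y))$. Every machine can compute $i$ and $\y$, so nothing else is sent. Every message counts as an iteration, including those of line searches. After finitely many iterations the algorithm outputs a point $\hat\x$. It \emph{converges} if
\[
\Pr(\|\hat\x-\x^*\|^2\le\epsilon)\ge1-\rho\quad\text{for every }f\in\mathcal F .
\]

To see the role of $\Delta_0$, let $\Delta>\Delta_0$, take $c<\Delta/2$ slightly above $\Delta_0/2$, and consider
\begin{equation}\label{eq:pair}
f_\pm(\x)=\frac m2\|\x-\x_0\|^2\pm c\langle\mathbf 1,\x\rangle .
\end{equation}
The two minimizers are $2c\sqrt d/m>2\sqrt\epsilon$ apart. If arbitrary errors of size $c$ were allowed, both functions could produce the reply $m(\y-\x_0)_i$, and no algorithm would converge. Moreover, $Q(\pm c)=0$, so the algorithm of \cite{source} never leaves $\x_0$, whatever its step size.

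Throughout the paper, we use
\[
\mathbf b=\frac\Delta2\mathbf 1,\qquad
\delta=\|\mathbf b\|=m\sqrt\epsilon\,\frac{\Delta}{\Delta_0},\qquad
r=\frac\delta2\Big(\frac1m-\frac1L\Big)=\sqrt\epsilon\,\frac\Delta{\Delta^*}.
\]
We also need two standard facts \cite[Sec.~2.1]{nesterov04}. If $h$ is $L$-smooth and $m$-strongly convex with minimizer $\x_h$, then
\begin{gather}
\frac m2\|\x-\x_h\|^2\le h(\x)-h(\x_h)\le\frac1{2m}\|\nabla h(\x)\|^2,\label{eq:pl}\\
(m+L)\langle\nabla h(\x),\x-\x_h\rangle\ge mL\|\x-\x_h\|^2+\|\nabla h(\x)\|^2.\label{eq:coco}
\end{gather}

\section{Level-Crossing Randomized Coordinate Descent}\label{sec:algorithm}
The algorithm has two stages. For $\Delta<\Delta^*$, its parameters are
\begin{gather*}
\theta=\frac1{\sqrt\kappa+1/2},\qquad a=\frac\theta d,\qquad
\Lambda=\frac{1+\Delta/\Delta_0}{1-\Delta/\Delta^*},\qquad J=\lceil\log_2(3\Lambda)\rceil,\\
k_1=\Big\lceil\frac2a\log\frac{3gR^2}\epsilon\Big\rceil,\qquad
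k_2=\Big\lceil3\kappa d\log\frac{20\Lambda^2}\rho\Big\rceil .
\end{gather*}

Stage 1 is an accelerated coordinate method of the type introduced in \cite{approx,apcg}. Set $\z_0=\x_0$. At iteration $k$, a machine $s$ is drawn uniformly and independently of the past, and all machines compute
\begin{equation}\label{eq:stage1}
\begin{aligned}
\y_k&=(1-a)\x_k+a\z_k,\\
\z_{k+1}&=\z_k-\frac\theta m\big(q_k+m(\z_k-\y_k)_s\big)\e_s,\\
\x_{k+1}&=\y_k+\theta(\z_{k+1}-\z_k),
\end{aligned}
\end{equation}
where $q_k=Q(\partial_sf(\y_k))$ is the message of machine $s$.

Stage 2 minimizes the two tilted functions
\[
h_\sigma(\x)=f(\x)-\sigma\langle\mathbf b,\x\rangle,\qquad\sigma=\pm1 .
\]
A message does not reveal the sign of a small $\partial_if$. It does reveal $\lfloor\partial_ih_\sigma/\Delta\rfloor$, and hence the sign of $\partial_ih_\sigma$, with the convention $\sgn(0)=1$. We can therefore use the idea of Ramdas and Singh \cite{ramdas} that signs suffice for the line searches of randomized coordinate descent.

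A \emph{crossing step} at $\x$ along coordinate $i$ works as follows. Let $u=\partial_ih_\sigma(\x)$. One message gives $j=\lfloor u/\Delta\rfloor$. Put $\nu=\min\{|j|,|j+1|\}$, so that $\nu\Delta\le|u|\le(\nu+1)\Delta$.
\begin{itemize}
\item If $\nu\ge1$, set $t=\nu\Delta/\ell$.
\item If $\nu=0$, let $t$ be the largest element of $\{2^{-1}\Delta/\ell,\dots,2^{-J}\Delta/\ell\}$ with
\[
\sgn\partial_ih_\sigma(\x-t\sgn(u)\e_i)=\sgn(u),
\]
and let $t=0$ if there is none. By convexity this test is monotone in $t$, so a binary search needs at most $\lceil\log_2(J+1)\rceil$ messages.
\end{itemize}
The step replaces $\x$ by $\x-t\sgn(u)\e_i$.

\begin{table}[htb]
\centering
\begin{tabular}{l}
{\bf Algorithm:} Level-Crossing Randomized Coordinate Descent\\
\hline\hline
1: run \eqref{eq:stage1} for $k=0,1,\dots,k_1-1$\\
2: {\bf for} $\sigma=+1,-1$ {\bf do}\\
3: \quad start from $\x_{k_1}$\\
4: \quad take $k_2$ crossing steps for $h_\sigma$ along independent uniform coordinates\\
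5: \quad call the final point $\hat\x_\sigma$\\
6: {\bf end for}\\
7: output $\hat\x=(\hat\x_{+1}+\hat\x_{-1})/2$
\end{tabular}
\end{table}

\section{Convergence Analysis}\label{sec:convergence}
In this section, we prove that \eqref{eq:star} is sufficient for our algorithm and necessary for every algorithm. We then improve the iteration count below $\Delta_0$.

\begin{theorem}\label{thm:main}
(a) If $\Delta<\Delta^*$, the algorithm converges within
\begin{align*}
k^q&=k_1+2k_2\big(1+\lceil\log_2(J+1)\rceil\big)\\
&=O\Big(d\sqrt\kappa\log\frac{2gR^2}\epsilon+d\kappa\log\frac\Lambda\rho\,\log\log(16\Lambda)\Big)
\end{align*}
iterations.

(b) If $\Delta\ge\Delta^*$, then for every algorithm, with any number of iterations, there is an $f\in\mathcal F$ on which $\Pr(\|\hat\x-\x^*\|^2\le\epsilon)\le1/2$. If also $R\ge r$, there is an $f\in\mathcal F$ on which this probability is at most
\[
\exp\Big(-\frac d2\big(1-(\Delta^*/\Delta)^2\big)\Big).
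\]
\end{theorem}

\begin{proof}
Steps 1--4 prove (a), and Step 5 proves (b). The recursion \eqref{eq:stage1} commutes with translations, so in Steps 1 and 2 we assume $\x^*=\mathbf 0$ and $f(\x^*)=0$.

{\bf Step 1} (one iteration of Stage 1):
Define
\[
\phi(\x)=f(\x)-\frac m2\|\x\|^2,\qquad V_k=\phi(\x_k)+\frac m2\|\z_k\|^2 .
\]
The same subtraction of the quadratic is used in \cite{cyrus}. The function $\phi$ is convex and nonnegative, $\phi(\mathbf 0)=0$, and $\phi$ is $(\ell-m)$-smooth along each coordinate. Also, $V_0=f(\x_0)\le LR^2/2$.

Let $\E_k$ denote expectation given the past, and drop the index $k$ from the vectors. Write $\nabla f(\y)+\mathbf n$ for the vector of the replies that the $d$ machines would give. It does not depend on $s$, and $\|\mathbf n\|\le\delta$. Put
\[
\mathbf u=\nabla\phi(\y),\qquad\mathbf v=m\z+\mathbf n,\qquad\mathbf D=\mathbf u+\mathbf v .
\]
Then $\z_{k+1}=\z-(\theta/m)D_s\e_s$ and $\x_{k+1}=\y-(\theta^2/m)D_s\e_s$. Averaging over $s$ gives
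\begin{align*}
\E_k\phi(\x_{k+1})&\le\phi(\y)+\frac{a\theta}m\Big(-\langle\mathbf u,\mathbf D\rangle+\frac{(\kappa-1)\theta^2}2\|\mathbf D\|^2\Big),\\
\frac m2\E_k\|\z_{k+1}\|^2&=\frac m2\|\z\|^2-a\langle\mathbf D,\z\rangle+\frac{a\theta}{2m}\|\mathbf D\|^2 .
\end{align*}
The tangent inequality for $\phi$ at $\y$, applied to $\x$ and $\mathbf 0$ with weights $1-a$ and $a$, gives
\[
\phi(\y)\le(1-a)\phi(\x)+a\langle\mathbf u,\z\rangle .
\]
Our choice of $\theta$ satisfies $(\kappa-1)\theta^2\le1-\theta$. Adding the three relations and substituting $\mathbf u=\mathbf D-\mathbf v$, we get
\[
\E_kV_{k+1}\le(1-a)\phi(\x)+\frac m2\|\z\|^2-a\langle\mathbf v,\z\rangle
+\frac{a\theta}m\Big(\langle\mathbf v,\mathbf D\rangle-\frac\theta2\|\mathbf D\|^2\Big).
\]
The last bracket is at most $\|\mathbf v\|^2/(2\theta)$. Since $\|\mathbf v\|^2-2m\langle\mathbf v,\z\rangle=\|\mathbf n\|^2-m^2\|\z\|^2$, it follows that
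\begin{equation}\label{eq:key}
\E_kV_{k+1}\le(1-a)V_k+\frac a{2m}\|\mathbf n\|^2 .
\end{equation}

{\bf Step 2} (the starting point of Stage 2):
Let $\w_0=\x_0$ and $\w_{k+1}=(1-a)\w_k+a\z_k$. Since $\x_{k+1}-\theta\z_{k+1}=\y_k-\theta\z_k$, induction shows that $\x_k=\theta\z_k+(1-\theta)\w_k$. In particular, $\|\x_k\|^2\le\|\z_k\|^2+\|\w_k\|^2$.

Put $U_k=V_k+\frac m4\|\w_k\|^2$. By \eqref{eq:key}, convexity of the squared norm, and $\frac m4\|\z_k\|^2\le V_k/2$,
\[
\E_kU_{k+1}\le\Big(1-\frac a2\Big)U_k+\frac{a\delta^2}{2m}.
\]
As $U_0\le3LR^2/4$, the choice of $k_1$ gives $\E U_{k_1}\le m\epsilon/4+\delta^2/m$.

Fix $\sigma$ and let $H=h_\sigma-\min h_\sigma$. By \eqref{eq:pl}, $H(\mathbf 0)\le\delta^2/(2m)$. Hence
\[
H(\x_k)\le\phi(\x_k)+\frac m2\|\x_k\|^2+\delta\|\x_k\|+\frac{\delta^2}{2m}
\le\phi(\x_k)+m\|\x_k\|^2+\frac{\delta^2}m\le4U_k+\frac{\delta^2}m .
\]
Let $\xi=\sqrt\epsilon-r>0$, so that $\Lambda\xi=\sqrt\epsilon+\delta/m$. We obtain
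\begin{equation}\label{eq:warm}
\E H(\x_{k_1})\le m\epsilon+5\delta^2/m\le5m\Lambda^2\xi^2 .
\end{equation}

{\bf Step 3} (convergence of Stage 2):
Consider one crossing step, and let
\[
\chi(t')=\sgn(u)\,\partial_ih_\sigma(\x-t'\sgn(u)\e_i),\qquad t'\ge0.
\]
This function is decreasing, and $\chi(t')\ge|u|-\ell t'$. In both cases of the step, $\chi\ge0$ on $[0,t]$. The step lowers $H$ by $\int_0^t\chi$, so $H$ never increases.

Let $\tau=2^{-J}\Delta$. We claim that $t\ge|u|/(2\ell)$ whenever $|u|>\tau$. If $\nu\ge1$, this holds because $|u|\le2\nu\Delta$. If $\nu=0$, some $j\in\{1,\dots,J\}$ satisfies $2^{-j}\Delta<|u|\le2^{1-j}\Delta$. The candidate $2^{-j}\Delta/\ell$ then has $\chi>0$ and passes the test, which proves the claim. Since
\[
\int_0^{|u|/(2\ell)}(|u|-\ell t')\,dt'=\frac{3u^2}{8\ell},
\]
the decrease is in every case at least $3(u^2-\tau^2)/(8\ell)$.

Put $\bar H=m\xi^2/2$. From $2^J\ge3\Lambda$ and $\delta\le m\Lambda\xi$ we get $d\tau^2\le4\delta^2/(9\Lambda^2)\le m\bar H$. If $H(\x)>\bar H$, then by \eqref{eq:pl} the expected decrease along a uniform coordinate is at least
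\[
\frac3{8\ell d}\big(\|\nabla h_\sigma(\x)\|^2-d\tau^2\big)
\ge\frac3{8\ell d}\big(2mH(\x)-m\bar H\big)\ge\frac{H(\x)}{3\kappa d}.
\]
We now truncate as in \cite{richtarik}. Let $G_j$ be the value of $H$ after $j$ crossing steps if this value exceeds $\bar H$, and let $G_j=0$ otherwise. Because $H$ never increases, $\E G_{j+1}\le(1-\frac1{3\kappa d})\E G_j$. By \eqref{eq:warm} and Markov's inequality,
\[
\Pr(G_{k_2}>0)\le10\Lambda^2e^{-k_2/(3\kappa d)}\le\rho/2 .
\]
Let $\x_\sigma^*$ be the minimizer of $h_\sigma$. By \eqref{eq:pl} and a union bound, with probability at least $1-\rho$,
\begin{equation}\label{eq:corners}
\|\hat\x_\sigma-\x_\sigma^*\|\le\xi\quad\text{for both values of }\sigma .
\end{equation}

{\bf Step 4} (the midpoint):
We have $\nabla f(\x^*_\sigma)=\sigma\mathbf b$. Apply \eqref{eq:coco} to $f$ at $\x_\sigma^*$, divide by $mL$, and complete the square. With $\gamma=\frac12(\frac1m+\frac1L)$, this gives
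\[
\|\x_\sigma^*-\x^*-\sigma\gamma\mathbf b\|^2\le\Big(\gamma^2-\frac1{mL}\Big)\delta^2=r^2 .
\]
The terms $\sigma\gamma\mathbf b$ cancel when we average over $\sigma$. Hence the midpoint of $\x^*_{+1}$ and $\x^*_{-1}$ is within $r$ of $\x^*$. On the event \eqref{eq:corners}, $\|\hat\x-\x^*\|\le r+\xi=\sqrt\epsilon$. Counting the messages gives $k^q$.

{\bf Step 5} (the converse):
Translate so that $\x_0=\mathbf 0$. Let $t_0=\frac\Delta4(\frac1m+\frac1L)$ and
\[
0<c\le\frac r{\sqrt d}=\frac\Delta4\Big(\frac1m-\frac1L\Big).
\]
For $\sigma=\pm1$, let $\psi_\sigma$ be the continuous function that interpolates linearly between
\[
(-t_0,-\Delta/2),\qquad(\sigma c,0),\qquad(t_0,\Delta/2)
\]
and has slope $m$ outside $[-t_0,t_0]$. Its two inner slopes are $\Delta/(2(t_0\pm c))$, which lie in $[m,L]$. The functions $\psi_{+1}$ and $\psi_{-1}$ agree outside $(-t_0,t_0)$, and inside this interval both are quantized to zero. Thus $Q\circ\psi_{+1}=Q\circ\psi_{-1}$.

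Let $\Psi_\sigma$ be an antiderivative of $\psi_\sigma$. For $\boldsymbol\sigma\in\{\pm1\}^d$ and $\zeta\in\mathbb R$, define
\[
f(\x)=\sum_{i=1}^d\Psi_{\sigma_i}(x_i-\zeta).
\]
This function is $L$-smooth and $m$-strongly convex, and its minimizer is $\zeta\mathbf 1+c\boldsymbol\sigma$. No message depends on $\boldsymbol\sigma$.

For the first claim, take $c=\sqrt{\epsilon/d}$, which is allowed because $\Delta\ge\Delta^*$. Draw $\boldsymbol\sigma\in\{\mathbf 1,-\mathbf 1\}$ and $\zeta\in[0,(R-\sqrt\epsilon)/\sqrt d]$ uniformly and independently. Then $f\in\mathcal F$. Given $\zeta$, the two possible minimizers are $2\sqrt\epsilon$ apart, so the output is accurate for both only if $\hat\x=\zeta\mathbf 1$. Once its randomness is fixed, the algorithm has countably many finite transcripts, and hence countably many outputs. Therefore $\Pr(\hat\x=\zeta\mathbf 1)=0$, and the average success probability is at most $1/2$.

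For the second claim, take $c=r/\sqrt d$, $\zeta=0$ and $\boldsymbol\sigma$ uniform on $\{\pm1\}^d$. The vector $\y=\hat\x/c$ is independent of $\boldsymbol\sigma$, and success means $\|\boldsymbol\sigma-\y\|^2\le d(\Delta^*/\Delta)^2$. For each fixed $\y$,
\[
\E e^{-\|\boldsymbol\sigma-\y\|^2/2}=\prod_{i=1}^de^{-(1+y_i^2)/2}\cosh y_i\le e^{-d/2}.
\]
Markov's inequality gives the stated bound on average. In both claims, some $f$ in the family does no better than the average.
\end{proof}

Note that the theorem identifies
\[
r=\frac{\sqrt d\,\Delta}4\Big(\frac1m-\frac1L\Big)
\]
as the infimum of the distances to $\x^*$ that can be guaranteed at resolution $\Delta$, whenever $R\ge r$. Also, $\Lambda$ depends only on $g$ and $\Delta/\Delta^*$, and $\Lambda\le5/(1-\Delta/\Delta^*)$ for $g\ge2$. At a fixed fraction of the threshold, the cost of Stage 2 is therefore independent of $\epsilon$ and $R$. Below $\Delta_0$, this stage can be dropped.

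\begin{theorem}\label{thm:fast}
Run \eqref{eq:stage1} with any replies $q_k$, determined by the past and by $s$, such that $|q_k-\partial_sf(\y_k)|\le\beta$. (The quantizer has $\beta=\Delta/2$.) Then
\begin{equation}\label{eq:mse}
\E\|\z_k-\x^*\|^2\le\Big(1-\frac1{d(\sqrt\kappa+1/2)}\Big)^kgR^2+\frac{d\beta^2}{m^2}.
\end{equation}
If $\eta=1-(2\beta/\Delta_0)^2>0$, a point $\hat\x$ with $\Pr(\|\hat\x-\x^*\|^2\le\epsilon)\ge1-\rho$ can be computed from the first
\[
O\Big(d\sqrt\kappa\Big(\log\frac{gR^2}\epsilon+\frac1{\eta^2}\log\frac2\eta\,\log\frac1\rho\Big)\Big)
\]
iterates.
\end{theorem}

\begin{proof}
Inequality \eqref{eq:key} holds with $\|\mathbf n\|^2\le d\beta^2$. Iterating it and using $\frac m2\|\z_k-\x^*\|^2\le V_k$ gives \eqref{eq:mse}.

For the second claim, let $\alpha=\eta/4$, $\lambda=\alpha/144$ and
\[
k_0=\Big\lceil\frac1a\log\frac{gR^2}\epsilon\Big\rceil,\qquad
n=\Big\lceil\frac1a\log\frac2\alpha\Big\rceil,\qquad
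N=\Big\lceil\frac1{\alpha\lambda}\log\frac2\rho\Big\rceil .
\]
Run $k_0+Nn$ iterations, and record $\z_{k_0+jn}$ for $j=1,\dots,N$. Put $W_j=2V_{k_0+jn}/(m\epsilon)$ and $Y_j=\min\{W_j,144\}$. The $j$th recorded point has squared error at most $\epsilon W_j$. By \eqref{eq:key}, $\E W_0\le2$ and
\[
\E_{k_0+jn}W_{j+1}\le\frac\alpha2W_j+1-4\alpha .
\]
Since $\lambda Y_j\le\alpha\le1/4$, we have $(1+\lambda Y_j)(1+\alpha\lambda W_j)\le1+\lambda(1+2\alpha)W_j$. Therefore,
\begin{align*}
\E_{k_0+jn}\big[(1+\lambda Y_{j+1})(1+\alpha\lambda W_{j+1})\big]
&\le1+\lambda(1-2\alpha)+\alpha\lambda W_j\\
&\le e^{\lambda(1-2\alpha)}(1+\alpha\lambda W_j).
\end{align*}
Applying this for $j=N-1,\dots,0$ yields
\[
\E\Big[(1+\alpha\lambda W_N)\prod_{j=1}^N(1+\lambda Y_j)\Big]\le2e^{\lambda N(1-2\alpha)}.
\]
On the other hand, $\log(1+\lambda Y_j)\ge(1-\alpha)\lambda Y_j$. By Markov's inequality,
\[
\Pr\Big(\sum_{j=1}^NY_j>N\Big)\le2e^{-\alpha\lambda N}\le\rho .
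\]

Suppose that $\sum_jY_j\le N$. Then more than half of the recorded points are within $2\sqrt\epsilon$ of $\x^*$. Following the majority rule of \cite{nemirovski}, select a recorded point $\mathbf c$ that is within $4\sqrt\epsilon$ of more than half of the recorded points. On our event such a point exists; if none exists, the output is arbitrary. The two majorities intersect, so $\|\mathbf c-\x^*\|\le6\sqrt\epsilon$.

Project all recorded points onto the ball of radius $6\sqrt\epsilon$ around $\mathbf c$, and let $\hat\x$ be the average of the projections. The ball contains $\x^*$ and has diameter $12\sqrt\epsilon$, so the $j$th projection has squared error at most $\epsilon Y_j$. By convexity, $\|\hat\x-\x^*\|^2\le\epsilon$.
\end{proof}

For $\beta=0$, \eqref{eq:mse} gives the usual accelerated rate \cite{nesterov12,apcg}. The term $d\beta^2/m^2$ is optimal for arbitrary bounded errors. Indeed, when $R\ge\sqrt d\beta/m$, the pair \eqref{eq:pair} with $c=\beta$ forces at least this mean squared error on every algorithm.

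\section{Linear Regression and Smoother Objectives}\label{sec:smooth}
The functions in Step 5 have kinks in their derivatives. In this section, we show that more smoothness changes the order of the threshold. For an integer $p\ge2$ and $M\ge0$, let $\mathcal F_p(M)$ consist of those $f\in\mathcal F$ for which every map $t\mapsto\partial_if(\y+t\e_i)$ has a continuous $p$th derivative bounded by $M$ in absolute value. Define
\[
\Delta_p=\max\big\{\Delta_0,\;m(\Delta_0/M)^{1/p}\big\},
\]
with $\Delta_p=\infty$ if $M=0$. For $M>0$ and small $\epsilon$, this is of order $(\epsilon/d)^{1/(2p)}$.

\begin{theorem}\label{thm:smooth}
(a) If $\Delta\le\Delta_p/3$, there is an algorithm that converges on $\mathcal F_p(M)$ within
\[
O\Big(d\sqrt\kappa\,\log\frac{gR^2}{\epsilon\rho}\,\Big(p^2\log(2\kappa)+p\log\Big(1+\frac\Delta{\Delta_0}\Big)\Big)\Big)
\]
iterations.

(b) If $\Delta\ge4\pi\Delta_p$, $g\ge3$ and $R\ge2\sqrt\epsilon$, no algorithm converges on $\mathcal F_p(M)$.
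\end{theorem}

\begin{proof}
(a) If $\Delta\le\Delta_0/3$, Theorem~\ref{thm:fast} applies directly. Otherwise $M(\Delta/m)^p\le\Delta_0/9$, and we recover each partial derivative from nearby level crossings, as in level-crossing sampling of signals \cite{mark}.

Let $\psi(t)=\partial_if(\y+t\e_i)$, whose slope lies in $[m,\ell]$, and put
\[
\omega=\min\Big\{\frac\Delta4,\frac{\Delta_0}{8(4\kappa)^p}\Big\}.
\]
One message gives the levels $u_j=Q(\psi(0))+(j-\frac12)\Delta$ for $j=1,\dots,p$. Since $0<u_j-\psi(0)\le j\Delta$, the function $\psi$ crosses $u_j$ in $[0,j\Delta/m]$. A message at $t$ tells whether $\psi(t)\ge u_j$. Hence $\lceil\log_2(p\kappa\Delta/\omega)\rceil$ bisection steps find $t_j\in[0,j\Delta/m]$ with $|\psi(t_j)-u_j|\le\omega$. Because $\omega\le\Delta/4$, these points satisfy $|t_j-t_k|\ge|j-k|\Delta/(2\ell)$.

Let $P$ be the polynomial of degree less than $p$ with $P(t_j)=u_j$. The $j$th Lagrange weight at $0$ has absolute value
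\[
\prod_{k\ne j}\frac{t_k}{|t_j-t_k|}\le\prod_{k\ne j}\frac{2\kappa k}{|j-k|}=(2\kappa)^{p-1}\binom pj ,
\]
and these values sum to at most $(4\kappa)^p$. By the Lagrange remainder formula,
\[
|P(0)-\psi(0)|\le\frac M{p!}\prod_{j=1}^pt_j+(4\kappa)^p\omega\le\frac{\Delta_0}9+\frac{\Delta_0}8\le\frac{\Delta_0}4 .
\]
Use $P(0)$ as the reply in \eqref{eq:stage1}, and apply Theorem~\ref{thm:fast} with $\beta=\Delta_0/4$. Each reply costs at most $1+p\lceil\log_2(p\kappa\Delta/\omega)\rceil$ messages, which gives the stated count.

(b) Take $\x_0=\mathbf 0$ and, for $\sigma=\pm1$, let
\[
\psi_\sigma(t)=2mt-2\sigma\Delta_0\cos(2\pi mt/\Delta).
\]
Since $\Delta\ge4\pi\Delta_0$, the slope of $\psi_\sigma$ lies in $[m,3m]$. Its $p$th derivative is bounded by $2\Delta_0(2\pi m/\Delta)^p\le M$. Both functions are increasing and cross each level $(j+\frac12)\Delta$ at $t=(j+\frac12)\Delta/(2m)$, so $Q\circ\psi_{+1}=Q\circ\psi_{-1}$.

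The zero of $\psi_\sigma$ is $\sigma c$ for some $c$ with $2\Delta_0/(3m)\le c\le\Delta_0/m$. The two separable functions with $\partial_if(\x)=\psi_\sigma(x_i)$ therefore have minimizers $\pm c\mathbf 1$, of norm between $\frac43\sqrt\epsilon$ and $2\sqrt\epsilon$. Both belong to $\mathcal F_p(M)$, they produce the same messages, and no output is accurate for both. On one of them, the success probability is at most $1/2$.
\end{proof}

Now consider linear regression, $f(\x)=\frac12\|A\x-\y\|^2$, where $A$ has full column rank. The partial derivatives are affine, so Theorem~\ref{thm:smooth} applies with $p=2$ and $M=0$, and there is no condition on $\Delta$ at all. In the regression experiment of \cite{source}, plain quantized coordinate descent was reported to diverge at $\Delta=10^5$. Theorem~\ref{thm:smooth} shows that the same quantizer suffices for any accuracy, at the accelerated iteration count up to a logarithmic factor.

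\section{Conclusion}\label{sec:conclusion}
We have replaced the sufficient condition of \cite{source} by the necessary and sufficient condition $\Delta<4\sqrt{\epsilon/d}\,mL/(L-m)$. We have reached this threshold with a randomized coordinate method that exploits the switching levels of the quantizer, and we have determined the order of the threshold under higher smoothness. Below $\Delta_0$, our iteration count is fully accelerated. Between $\Delta_0$ and $\Delta^*$, it contains an additive term proportional to $d\kappa$, and we have not determined whether this term can be reduced to $d\sqrt\kappa$.

\end{document}
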